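# Equilibria of Two-Buyer Periodic Double Auctions with Scheduled Asks Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a periodic double auction (PDA), buyers procure fixed quantities of one commodity over several rounds. Manvi and Subramanian proposed an explicit Markov perfect Nash equilibrium (MPNE) for a known supply curve that receives no new asks. We show how far such solutions can be extended. With adequate supply and no new asks, a corrected policy is an MPNE and is computable in polynomial time. If asks arrive on a publicly known schedule, equilibrium computation is PSPACE-hard with only two buyers. It is hard even to approximate one buyer's cost within any constant factor, or to sample the other's opening bid. The bound covers every subgame perfect equilibrium, including randomized and history-dependent ones, and any fixed number of bids per round. The horizon is part of the input, and numbers are written in binary.

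## I. Introduction

A broker in a day-ahead electricity market can buy for the same delivery slot in several successive auctions. Each auction has one clearing price, so spreading the purchase over time lowers its cost. Waiting, however, exposes cheap supply to rival brokers. A periodic double auction models this trade-off.

Manvi and Subramanian [1] formulated the complete information PDA as a Markov game and proposed a closed-form MPNE. With Chandlekar, they later treated prosumers [2]. The analysis in [1] assumes that the supply curve changes only through clearing, although sellers in practice keep entering asks. We consider a mild form of such entry, in which all asks and their release rounds are known in advance. Our main result is that, with two buyers, no polynomial-time rule produces equilibrium bids on all instances unless PSPACE = BPP. To our knowledge, this is the first computational lower bound for equilibria of PDAs.

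Earlier work on the average clearing price rule analysed single-shot auctions [3]. Two-buyer sequential auctions that sell one identical item per round are solved by backward induction over polynomially many states [4]. Subgame perfect equilibria are known to be PSPACE-hard in sequential matching [5] and in two-agent round-robin allocation [6], and the bound in [6], like ours, covers all equilibria. Those games are turn-based and have distinguishable objects. A PDA has simultaneous bids, one commodity and buyers who care only about their bills. We reduce from subset-sum games [7], [8]. The idea that a small competitor may shrink in order to be tolerated is the "judo economics" of Gelman and Salop [9]. We iterate it to simulate alternating quantifiers.

The hard instances retain the other assumptions of [1]. First, information is complete and sellers are not strategic. Second, supply is adequate in every round. Third, both buyers have fixed requirements and the same horizon. Finally, unmet demand is bought at a balancing price that may be any fixed integer multiple of the bid cap. The instances have exponentially large numbers and very unequal buyers.

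## II. Market Clearing Mechanism

There are $H$ rounds. An ask $(p,q)$ offers $q$ units at price $p$. It enters the book in its *release round* and stays until cleared. In each round, every buyer submits at most $K\ge1$ bids, with prices in $[0,p_{\max}]$ and total quantity at most its outstanding requirement. Bids last one round, and $p_{\max}$ exceeds all ask prices. The model of [1] has $K=1$ and releases all asks in round 1.

Let $S(p)$ be the quantity in the book priced at most $p$, and $D(p)$ the quantity bid at price at least $p$. The market clears
$$Y=\max_p\min\{D(p),S(p)\}$$
units, taking the cheapest asks and highest bids first. A fixed priority rule breaks ties. If $D(p)\le S(p)$, all bids priced at least $p$ are filled. If $D(p)\ge S(p)$, all asks priced at most $p$ are cleared.

The *marginal price* is the price of the last cleared ask. Every unit trades at the average of the marginal price and the last cleared bid price. We use only that the clearing price lies between these two.

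## III. The Markov Game Framework

The state consists of the book and the outstanding requirements. Each buyer minimizes its expected payments, including a balancing price $\Psi\ge p_{\max}$ per unit missing after round $H$. Supply is *adequate* if the book covers all outstanding requirements. Policies are measurable, and may be randomized and history-dependent.

**Definition 3.1.** A joint policy is a *$\xi$-equilibrium* if the following holds for every buyer at every history. Conditional on any positive-probability set of its current actions, its expected remaining cost exceeds that of any alternative policy by at most $\xi$.

For $\xi=0$ this is subgame perfection, so every MPNE qualifies.

We treat both the *real version* above and the *integer version*, in which all prices and quantities, including bids, are integers. The integer version is finite, so backward induction and Nash's theorem give a possibly randomized MPNE. We make no existence claim for the real version with scheduled asks.

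## IV. A Nash Strategy for the Fixed Supply Case

We first record the tractable case, because the policy in [1] needs a correction. Take one buyer with requirement 12, two rounds, and asks $(1,10),(2,1),(3,1)$. That policy bids 2 and then 3, and pays 25. Bidding 1 and then 3 costs only 16.

The repair keeps the structure of [1], familiar from single-shot electricity auctions [10]: one participant sets the price and the others are served in full.

**Proposition 4.1.** If all asks are released in round 1 and supply is adequate, then for any number of buyers there is a deterministic MPNE whose bids are computable in polynomial time.

*Proof.* Consider a lone buyer with requirement $Q>0$, and let $\bar p(y)$ be the ask price of the $y$-th unit. Cumulative purchases $0=y_0\le y_1\le\dots\le y_t$ cost at least
$$\sum_j\bar p(y_j)(y_j-y_{j-1})+\Psi(Q-y_t),$$
and this cost is attainable. Moving idle rounds to the end does not increase it. Neither does raising each $y_j$ to the end of its price level, or to $Q$ if that comes first. A shortest-path computation therefore finds an optimum of this form with $y_1>0$.

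For each buyer $i$ with requirement $Q_i>0$, delete the cheapest $\sum_{j\ne i}Q_j$ units from the book and solve its lone-buyer problem. Let $f_i$ be the optimal cost and $p_i$ the first price, so that $f_i\ge p_iQ_i$. Choose $i$ minimizing $p_i$. Buyer $i$ bids $(p_i,Q_i)$, and every other buyer $j$ bids $(p_{\max},Q_j)$. Their total costs are $f_i$ and $p_iQ_j$.

Bids at $p_{\max}$ are always filled, so $i$ cannot improve. Suppose $j\ne i$ deviates. If $i$ is filled, then $j$ pays at least $f_j\ge p_jQ_j\ge p_iQ_j$. Otherwise all asks priced at most $p_i$ are cleared, and $j$ pays at least $p_i$ per unit, now and later. ∎

## V. A Hard Instance for the Two Buyer Case

In a *subset-sum game*, a universal and an existential player alternately choose one number from each of a given list of pairs of binary natural numbers. The universal player starts and the existential player finishes. The existential player wins if the chosen numbers sum to a given target. Deciding whether she can force a win is PSPACE-complete [7, Lemma 2].

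Subtracting the smaller number of each pair gives the following form. For $k=n,n-1,\dots,4$, with $n\ge5$ odd, a player decides whether to add an integer $w_k\ge0$. The player is existential when $k$ is even, and the target is $z^*$. Put $w_1=w_2=w_3=0$.

### A. Parameters

Given $\ell\ge1$, set
$$\theta=\frac1{100(1+|z^*|+\sum_k w_k)},\qquad \delta=\min\{2^{-\ell},\theta/10^4\},$$
$$t_0=16-\tfrac\theta3,\quad t_1=36,\quad t_2=81-\tfrac\theta2,\quad t_k=81\cdot2^{k-2}\ \ (k\ge3),$$
$$H=3n+3,\qquad R=2t_n,\qquad \varepsilon=\frac{\delta^3}{10^{n+5}HR^3}.$$

A *node* is a pair $(k,z)$, where $0\le k\le n$ and $z$ is a subset sum of $w_n,\dots,w_{k+1}$. For $k\ge1$ its children are $(k-1,z)$ and $(k-1,z+w_k)$. Its *threshold* is
$$T(k,z)=t_k-\theta(z+w_1+\dots+w_k-z^*).$$
The thresholds at levels $k=0,1,2,3,\dots$ are within $0.01$ of $16,36,81,162,\dots$. Put $e_k=5(t_k-t_{k-1})$. If a node at level $k$ has threshold $T$ and a child has threshold $t$, then
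$$t\le T/2+0.02,\qquad e_k\le5(T-t)+0.05.\tag{1}$$

### B. The auction

Let $g=\varepsilon^{-2}$, $A_h=\varepsilon^{-5h}$ and $c_0=9-\varepsilon^2$. For $1\le k\le n$, let
$$b_k=9-3(n-k+1)\varepsilon,\qquad c_k=b_k-\varepsilon,\qquad d_k=b_k-2\varepsilon.$$

The rounds are $G_n,C_n,P_n,\dots,G_1,C_1,P_1,G_0,F$ and a last round. Table I lists their releases, with $A$ standing for $A_h$ in round $h$. The first ask in each row is the *anchor*. The *menu* is used only in the analysis and does not restrict bids.

**Table I. Scheduled asks**

| Round | Asks released | Menu |
|---|---|---|
| Gate $G_k$ | $(0,A),\ (\varepsilon,g),\ (c_k,B_k)$ | $0,\ c_k$ |
| Choice $C_k$ | $(a_k,A),\ (b_k,5\theta w_kg)$ | $a_k,\ b_k$ |
| Pause $P_k$ | $(d_k,A)$ | $d_k$ |
| Fallback $F$ | $(5,A),\ (5+\varepsilon,g)$ | $5$ |
| Last | $(9,2A)$ | $9$ |

The numbers $a_k$ and $B_k$ solve the following equations, in which $k\ge1$ and $A$ belongs to the round concerned:
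$$(9-a_k)A=(9-b_k)(A+5\theta w_kg),\tag{2}$$
$$c_k(A+g+B_k)-a_k(g+B_k)=e_k,\tag{3}$$
$$c_0(A+g+B_0)-5g-9B_0=5T(0,0).\tag{4}$$

In addition, the asks $(9,g)$ and $(10,2A_H)$ are in the book from the start. The *large buyer* needs $A_H$ units and the *small buyer* needs $T(n,0)-\delta\le R$ units, so supply is always adequate. We take $p_{\max}=11$.

Equation (2) gives $0\le b_k-a_k\le H\varepsilon g/A\le\varepsilon^2$. Hence
$$9-H\varepsilon<d_1<c_1<a_1\le b_1<d_2<\dots\le b_n<c_0<9.\tag{5}$$
Equations (3) and (4) give $g+B_k\in[8A/\varepsilon,10A/\varepsilon]$ for $k\ge1$ and $B_0\in[8A/\varepsilon^2,9.5A/\varepsilon^2]$. It follows that $(g+B_k)(b_k-a_k)\le1$, and that at most $11\varepsilon^3A_h$ units priced at most 9 are released before round $h$.

### C. Total savings

A buyer's *savings* from a history are 9 times its outstanding requirement, minus its subsequent payments. Each cleared unit thus *earns* 9 minus its clearing price, and unmet demand contributes negatively.

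A *plan* picks a menu price for every remaining round. To compute its *value*, sell each present or future unit at the planned price of the first round in which it is available and priced at most that price, and add the earnings. Let $\Phi\ge0$ be the largest value of a plan.

Put $\gamma(c_0)=\varepsilon^2$ and $\gamma(p)=\varepsilon/2$ for other menu prices. Table I and (5) give the *gap property*: if $p$ is a menu price of a round before the last, the first later planned price that is at least $p$ is at least $p+\gamma(p)$.

**Lemma 5.1.** Consider a history at which the large buyer needs at least $A_H/2$ units. Let $\Sigma$ be the buyers' total savings in some continuation.

(a) If the marginal prices form a plan, then $\Sigma$ is at most its value. If the current round is not the last and leaves $x$ units uncleared at its marginal price $p$, this bound decreases by $x\gamma(p)$.

(b) Otherwise, $\Sigma\le\Phi-100R$.

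(c) Suppose the large buyer follows a plan, always bidding its whole requirement at the planned price. Then each round clears at that price, and each round before the last clears exactly the asks priced at most that price. The large buyer saves the plan's value minus the earnings of the small buyer's purchases.

*Proof.* (a) A unit clears in the first round whose marginal price is at least its ask price, unless the two prices are equal. In that case it cannot clear more cheaply later. Clearing prices are at least marginal prices, which gives the first claim. The second follows from the gap property.

(b) Let $j$ be the last round with no trade or with a marginal price outside the menu.

If $j=H$, the last anchor is untouched, since it exceeds total demand and the marginal price therefore cannot exceed 9. The large buyer pays at least 10 for at least $A_H/4$ units. So $\Sigma\le99\varepsilon^3A_H-A_H/4\le-100R$.

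If $j<H$, compare with a plan that uses the lowest menu price in round $j$ and the actual marginal prices afterwards. As in (a), units released after round $j$ earn no more than in this plan. Units released earlier earn at most $99\varepsilon^3A_j$. The release of round $j$ earns at least $\varepsilon^2A_j$ less than in the plan, as the following cases show.

- If there is no trade, or the marginal price is below the anchor price, the anchor waits and loses at least $\varepsilon A_j/2$.
- If the round is not a gate and the marginal price is above the anchor price, the difference is at least $\varepsilon$. The anchor loses at least $\varepsilon A_j$, and the other ask gains at most $9g$.
- If the round is $G_k$ and the marginal price lies in $(0,c_k)$, the same estimate holds, because $(c_k,B_k)$ waits as it does in the plan.
- If the round is $G_k$ and the marginal price exceeds $c_k$, the whole release clears at $c_k+\varepsilon^2$ or more. Even at $c_k$ it would earn less than in the plan, by (3), (4) and $(g+B_k)(b_k-a_k)<e_k$.

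Thus $\Sigma\le\Phi-\varepsilon^2A_j/2\le\Phi-100R$.

(c) Before the last round, the large buyer's bid at the planned price $p$ exceeds $S(p)$ in quantity, while demand above $p$ is at most $R<S(p)$. So $Y=S(p)$, and the last cleared ask and bid both have price $p$. In the last round the large buyer is filled at price 9. ∎

## VI. Equilibrium Analysis

The construction works as follows. A small buyer with requirement $r$ can always save about $4r$ in round $F$. At a gate, the large buyer may allow price 0 and lose $9r$ to its rival. Keeping all remaining gate prices high instead loses about $4r+5T$, so it tolerates its rival only when $r$ is below roughly $T$. The small buyer may therefore buy expensive units in a pause round to get below the next threshold. If this succeeds, the large buyer gains by resisting now and conceding later. Each gate thus negates the next one, and the asks left over in choice rounds record the subset sum.

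For the proof, fix a $\xi$-equilibrium with $\xi\le\varepsilon$. Put
$$\zeta=100HR\varepsilon,\qquad\eta_k=10^{k+2}\zeta\quad(-1\le k\le n),$$
so that $\eta_n=\delta^3/(10R^2)$.

### A. Bids of the large buyer

Let $\tau(p)=15R/\gamma(p)$. For an action of the large buyer, let $y$ be the quantity it would clear if the small buyer abstained. The action *selects* the menu price $p$ if
$$S(p)-\tau(p)\le y\le S(p).$$
More than $\tau(p)$ units are newly released at price $p$, so at most one price is selected. At a gate, selecting 0 is *conceding* and selecting $c_k$ is *resisting*. A history is *proper* if every earlier action of the large buyer selected a menu price.

**Lemma 6.1.** At a proper history before the last round, the large buyer almost surely selects a menu price. If it selects $p$, then:

(a) Whatever the small buyer does, the marginal price is at least $p$, at most $\tau(p)$ units priced $p$ remain, and at most $R$ units priced above $p$ clear.

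(b) A single bid $(p',x)$ of the small buyer is filled at price at most $p'$ whenever $S(p')\ge S(p)+R$.

*Proof.* We always have $y\le Y\le y+R$. Each earlier round therefore cleared at most $11\varepsilon^3A_H+R$ units, and Lemma 5.1 applies.

Suppose an action selects nothing. Then either the round has no marginal price in the menu, or more than $\tau(p)-R$ units remain at its marginal price $p$. In both cases $\Sigma\le\Phi-14R$. The small buyer saves at least $-2R$ in this round. It expects at least $-\xi$ afterwards, since it can bid 9 in the last round. Such actions give the large buyer at most $\Phi-12R+\xi$, whereas following an optimal plan gives at least $\Phi-9R$. They therefore have probability zero.

Part (a) follows from $S(p)-\tau(p)\le Y\le S(p)+R$. For (b), the inequality $y<S(p')$ implies that the large buyer bids for at most $y$ units at prices at least $p'$. Hence $D(p')\le y+x\le S(p')$. ∎

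Part (b) applies with $p'=\varepsilon$ against a concession and with $p'=5+\varepsilon$ in round $F$. It also applies with $p'=9$ in a pause round, since at least $g-HR\ge R$ units of the ask $(9,g)$ remain.

A *history of node $(k,z)$* is a proper history at the start of $G_k$, with no earlier concession, in which $z$ is the sum of the $w_j$ for which $a_j$ was selected. The small buyer's earlier actions are arbitrary. The *base plan* uses the lowest menu price in every round.

**Lemma 6.2.** At a history of node $(k,z)$, the base plan is optimal, and asks released in earlier rounds contribute nothing to its value. The best plan that resists at all remaining gates has value within $30HR\varepsilon$ of $\Phi-5T(k,z)$.

*Proof.* Consider the remaining asks priced below 9 that were released earlier. There are none if $k=n$. Otherwise their prices lie in $[d_{k+1},b_n]$, by Lemma 6.1(a). Had every round cleared exactly the supply up to the selected price, their quantity would be $5\theta gz$. Each round adds a discrepancy of at most $30R/\varepsilon$. Their actual quantity $Z$ thus satisfies
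$$|\varepsilon^2Z-5\theta z|\le30HR\varepsilon.$$

These units, and any that a plan leaves in later choice rounds, earn $\varepsilon^2$ each if the plan uses $c_0$, and nothing otherwise. Apart from this, the release of $C_j$ earns the same at both menu prices, by (2).

For $j\ge1$, the release of $G_j$ earns $e_j$ less at price $c_j$ than in the base plan, by (3). At price 0 it earns no more than in the base plan.

Finally, let $z'$ be $z$ plus the weights that the plan leaves. By (4), using $c_0$ loses $5T(0,0)-5\theta z'=5T(0,z')$ in total, up to $30HR\varepsilon$. This loss is positive, and it is smallest when $z'=z+w_1+\dots+w_k$. Adding $e_1+\dots+e_k$ completes the proof. ∎

### B. Incentives at a gate

At a history of a node with threshold $T$, we use the following notation:

- $r$ is the small buyer's requirement and $U$ its expected savings;
- $W$ is $\Phi$ minus the large buyer's expected savings;
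- $\mu$ is the probability of a concession now;
- $\rho$ is the probability of a concession now or later.

Subscripts $\mathrm c$ and $\mathrm r$ denote conditioning on conceding or resisting now, when that event has positive probability.

**Lemma 6.3.** We have $U\le W$, $U_{\mathrm c}\le W_{\mathrm c}$, and
$$W,\ W_{\mathrm c},\ W_{\mathrm r}\le\min\{9r,\,4r+5T\}+\zeta,\tag{6}$$
$$U\ge4r+5\mu r-\zeta,\tag{7}$$
$$W_{\mathrm r}\ge U_{\mathrm r}+5T(1-\rho_{\mathrm r})-\zeta.\tag{8}$$

*Proof.* The first two inequalities follow from $\Sigma\le\Phi$.

For (6), the large buyer can follow the base plan or the best plan that always resists. In the latter plan all prices are at least 5. Apply Lemmas 5.1(c) and 6.2.

For (7), the small buyer can bid $(\varepsilon,r)$. By Lemma 6.1, this bid is filled against a concession and receives nothing against resistance. In the second case the buyer waits and bids $(5+\varepsilon,r)$ in round $F$.

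For (8), suppose no concession occurs. Almost surely, the marginal prices then either do not form a plan or form one that always resists. Lemmas 5.1 and 6.2 give $\Sigma\le\Phi-5T+\zeta$ in both cases. ∎

Write $\hat U=U+\delta\rho$. The extra term lets the induction control the probability of later concessions. Call $c$ a *cap* of a node at level $k$ if
$$\hat U\le\max\{4r+\eta_k,\ c\}$$
at all its histories.

Let $c'$ be a common cap of the node's children, with $c'=0$ if $k=0$, and put
$$\Gamma=\max\{4r+\eta_{k-1},\,c'\}+\zeta.$$
Then
$$U_{\mathrm r}+\delta\rho_{\mathrm r}\le\Gamma.\tag{9}$$
Indeed, for $k\ge1$, resistance leads almost surely to a history of a child. On the way the requirement cannot grow, and the small buyer saves at most $H\varepsilon R\le\zeta$. For $k=0$, resistance leaves no price below 5 and no further gate.

Combining (9) with Lemma 6.3 gives
$$4r+5\mu r-\zeta\le\hat U\le\mu(4r+5T+\delta)+(1-\mu)\Gamma+\zeta,\tag{10}$$
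and hence
$$5\mu(r-T)\le(1-\mu)(\Gamma-4r)+\mu\delta+2\zeta.\tag{11}$$

**Lemma 6.4.** A node at level $k$ with threshold $T$ has cap $9T+3\delta$. Moreover,
$$\hat U\le(6+3\mu)T+3\delta\quad\text{if }T\le r\le1.2T,\tag{12}$$
$$\hat U\le4r+\eta_k\quad\text{if }r\ge1.2T.\tag{13}$$

*Proof.* By induction on $k$ and (1), we may take $c'\le4.6T$.

If $r\le T$, then $\hat U\le9T+\delta$, since prices are nonnegative.

If $T\le r\le1.2T$, then (11) also bounds $4\mu(r-T)$. Substituting in (10) yields
$$\hat U\le9\mu T+(1-\mu)(2\Gamma-4r)+3\delta.$$
Here $2\Gamma-4r\le6T$, which proves (12).

If $r\ge1.2T$, then $\Gamma=4r+\eta_{k-1}+\zeta$, and (11) gives $\mu(T-\delta)\le\eta_{k-1}+3\zeta$. Since $5T+\delta\le6(T-\delta)$, inequality (10) gives
$$\hat U\le4r+7\eta_{k-1}+20\zeta\le4r+\eta_k.\qquad∎$$

Call a node *soft* if $U\ge9r-\delta$ and $\mu\ge0.99$ at all its histories with $r=T-\delta$. Call it *firm* if $7.6T$ is a cap.

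**Lemma 6.5.** A node with threshold $T$ is soft if $k=0$, or if its children have a common cap $c'\le4T-\theta$.

*Proof.* Let $r=T-\delta$ and $\nu=1-\mu$. If $\nu=0$, use (7). Suppose $\nu>0$.

From (7) and $U_{\mathrm c}\le9r$ we get $\nu U_{\mathrm r}\ge4\nu r-\zeta$. Since $4r\ge c'$, inequality (9) then gives
$$\nu\delta\rho_{\mathrm r}\le\eta_{k-1}+2\zeta\le\eta_k.$$
By (6) and (8), $9r+2\zeta\ge U_{\mathrm r}+5T(1-\rho_{\mathrm r})$. Multiplying by $\nu$ and inserting the two preceding bounds gives
$$5\nu\delta=5\nu(T-r)\le3\zeta+5T\eta_k/\delta\le6R\eta_n/\delta.$$
Thus $5\nu R\le0.6\delta$. So $\mu\ge0.99$, and (7) gives $U\ge9r-5\nu r-\zeta\ge9r-\delta$. ∎

**Lemma 6.6.** Suppose a node with threshold $T$ has a soft child with threshold $t$, and $\Delta=9t-4T\ge\theta$. Suppose also that every child has threshold at most $t+\Delta/100$. Then the node is firm.

*Proof.* Put $r^*=T+\Delta/8$. Then $r^*\le1.2T$ by (1), and $4r^*=9t-\Delta/2$. Inequality (13) handles $r\ge1.2T$. Two cases remain.

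*Case 1: $r^*\le r\le1.2T$.* By Lemma 6.4, we may take $c'=9t+0.09\Delta+3\delta$. Then $\Gamma-4r\le0.6\Delta$, and (11) gives
$$0.625\,\mu\Delta\le0.6(1-\mu)\Delta+2\delta.$$
Hence $\mu\le1/2$, and (12) gives $\hat U\le7.6T$.

*Case 2: $r\le r^*$.* We construct a deviation for the large buyer. It bids its whole requirement at $c_k$, and then at the price in $C_k$ that leads to the soft child. By (2) and (3), its savings in these rounds fall short of the base-plan earnings of their releases by at most $e_k+\zeta$.

Fix any resulting history at $P_k$, with small requirement $r'\le r^*$. Let $r''$ be the small requirement after this round when both buyers follow the equilibrium. We claim that
$$\mathbb E\,r''\le1.25t.\tag{14}$$

This is clear if $r'\le1.2t$. Otherwise the small buyer can bid $(9,\,r'-t+\delta)$ and reach the soft child with requirement $t-\delta$. Its equilibrium savings are therefore at least $9t-11\delta$.

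On the other hand, it saves at most $\zeta$ in $P_k$. By Lemma 6.4, it then expects at most $9t+3\delta$. If $r''\ge1.2t$, it expects at most
$$4r^*+\eta_{k-1}\le9t-\Delta/2+\delta.$$
Comparing these bounds gives $\Pr(r''\ge1.2t)\le30\delta/\Delta\le0.01$. Since $r''\le9t/4$, this proves (14).

The large buyer continues its deviation by bidding $(d_k,\,A-R)$ in $P_k$. The anchor is the cheapest ask in the book, so the round clears at $d_k$ and all bids priced at least $d_k$ are filled. No other bid of the small buyer could have been filled in equilibrium. Thus (14) also holds under the deviation.

This bid selects $d_k$, and its savings fall short of the base-plan earnings of the anchor by at most $\zeta$. The large buyer then returns to the equilibrium at the child. By Lemma 6.2, (6), (14) and (1),
$$W\le e_k+4(1.25t)+5t+4\zeta\le7.5T+0.2.$$
Therefore $\hat U\le W+\delta\le7.6T$. ∎

### C. The lower bound

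**Lemma 6.7.** The root $(n,0)$ is soft if the existential player wins the subset-sum game, and firm otherwise.

*Proof.* All nodes at level 0 are soft. A node at level 1, 2 or 3 has one child. With $u=z-z^*$,
$$9T(0,z)-4T(1,z)=-(3+5u)\theta,$$
$$9T(1,z)-4T(2,z)=(2-5u)\theta.$$

By the first identity, $(1,z)$ is firm for $u\le-1$ (Lemma 6.6) and soft for $u\ge0$ (Lemmas 6.4 and 6.5).

By the second identity and the same lemmas, $(2,z)$ is firm for $u=0$ and soft for $u\ge1$. For $u\le-1$ its child is firm. By (1), a firm child has cap $7.6t\le4T-\theta$, so $(2,z)$ is soft in this case too.

For $k\ge3$, every child satisfies $9t-4T\ge80$, and the children's thresholds differ by at most $0.02$. So a node with a soft child is firm, by Lemma 6.6. A node whose children are all firm is soft, by Lemma 6.5.

In particular, $(3,z)$ is soft if $z=z^*$ and firm otherwise. By induction on $k\ge3$, positions won by the existential player are firm at even levels and soft at odd levels. Positions she loses are soft at even levels and firm at odd levels. Since $n$ is odd, the lemma follows. ∎

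**Theorem 6.8.** Fix $K\ge1$, a tie-breaking rule and an integer ratio $\Psi/p_{\max}\ge1$. Given a subset-sum game and $\ell$ in unary, one can construct in polynomial time a number $\Lambda>0$ and a two-buyer PDA with scheduled asks, adequate supply and binary integer data, with the following property. In every $\xi$-equilibrium with $\xi\le1$, of either the real or the integer version:

1. If the existential player wins, the small buyer's expected cost is at most $2^{-\ell}\Lambda$, and the large buyer concedes in round 1 with probability at least $0.99$.
2. Otherwise, that cost is at least $\Lambda$, and that probability is at most $0.75$.

In particular, approximating a buyer's cost in some equilibrium within any constant factor is PSPACE-hard.

*Proof.* Consider first the instance of Section V with $\xi\le\varepsilon$, and put $\Lambda=r=T(n,0)-\delta$. The small buyer's cost is $9r-U$. If the root is soft, this cost is at most $\delta\le2^{-\ell}\Lambda$, and $\mu\ge0.99$. If the root is firm, then $U\le7.6T$. The cost is then at least $r$, and (7) gives $\mu\le0.75$. Lemma 6.7 matches these cases to the winner.

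All parameters are rationals of polynomial length. Multiply prices by a common denominator, which is at least $1/\varepsilon$. Multiply quantities by a common denominator of the ask quantities, $A_H$, $\theta/6$ and $\delta$. Rescale $\Lambda$ by the product of the two. An error of 1 in the new units is at most $\varepsilon$ in the old ones.

Every deviation used above bids an ask price. Its quantity is an outstanding requirement, $r'-t+\delta$, or $A-R$. All these deviations are therefore available in the integer version, and the proof applies to it unchanged. ∎

**Corollary 6.9.** Unless PSPACE = BPP, no randomized polynomial-time algorithm can, for every two-buyer PDA with scheduled asks, sample a given buyer's first-round action within total variation distance $0.1$ of its distribution in some subgame perfect equilibrium.

*Proof.* Whether an action is a concession can be checked in polynomial time. In the two cases of Theorem 6.8, the algorithm would concede with probability at least $0.89$ and at most $0.85$, respectively. A constant number of runs distinguishes them. ∎

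## VII. Numerical Illustration

We illustrate one gate by hand, ignoring the small error terms. Take a node at level 3, so that $T\approx162$, $t\approx81$ and $e_3\approx405$. Let $r=161$. Conceding costs the large buyer $9r=1449$, and the fallback round offers the small buyer savings of $4r=644$.

If $z\ne z^*$, the child is soft. After resistance, the small buyer reduces its requirement to about 81 and saves 729. Resisting costs the large buyer only $405+729=1134$, which is better than conceding.

If $z=z^*$, the child is firm. Seeking a concession there yields at most about $7.6\cdot81\approx616$, so the small buyer waits for the fallback round. Resisting now costs $5T+644=1454$, and conceding is better.

## VIII. Conclusion

With adequate supply that is never replenished, a PDA has an efficiently computable deterministic MPNE for any number of buyers. With a known schedule of new asks, equilibrium computation is PSPACE-hard for two buyers. Randomization, history dependence, several bids per round and a favourable choice of equilibrium do not avoid this bound.

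The PSPACE-hardness comes from competition. In our instances, merged buyers would simply follow the base plan. For one buyer in any integer instance, a sequence of bids certifies an upper bound on the optimal cost, so that problem lies in NP.

The theorem tolerates an additive incentive error of one currency unit, but not an error proportional to the large buyer's bill. It leaves open the complexity of such relative approximations, as well as the cases of a fixed horizon and of polynomially bounded numbers.

## References

[1] B. Manvi and E. Subramanian, "A Nash equilibrium solution for periodic double auctions," arXiv:2310.02582, 2023.

[2] B. Manvi, S. Chandlekar and E. Subramanian, "Optimizing prosumer policies in periodic double auctions inspired by equilibrium analysis," *Proc. IJCAI*, pp. 2931–2939, 2024.

[3] S. Ghosh, S. Gujar, P. Paruchuri, E. Subramanian and S. Bhat, "Bidding in smart grid PDAs: Theory, analysis and strategy," *Proc. AAAI*, pp. 1974–1981, 2020.

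[4] M. Ş. Ahunbay, B. Lucier and A. Vetta, "Two-buyer sequential multiunit auctions with no overbidding," arXiv:2006.03142, 2020.

[5] Y. Kawase, Y. Yamaguchi and Y. Yokoi, "Subgame perfect equilibria of sequential matching games," arXiv:1804.10353, 2018.

[6] P. W. Goldberg, A. Hollender and G. Tyrovolas, "Equilibria of round-robin: Computational hardness and fairness for few subadditive agents," arXiv:2609.18309, 2026.

[7] J. Fearnley and M. Jurdziński, "Reachability in two-clock timed automata is PSPACE-complete," arXiv:1302.3109, 2013.

[8] S. Travers, "The complexity of membership problems for circuits over sets of integers," *Theoretical Computer Science*, vol. 369, pp. 211–229, 2006.

[9] J. R. Gelman and S. C. Salop, "Judo economics: Capacity limitation and coupon competition," *Bell Journal of Economics*, vol. 14, no. 2, 1983.

[10] N. Fabra, N.-H. von der Fehr and D. Harbord, "Designing electricity auctions," *RAND Journal of Economics*, vol. 37, no. 1, 2006.
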